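# Forgetting Follows Ohm's Law: Exact Asymptotics of Bayesian Self-Distillation in Continual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy self-distillation (SD) has been reported to forget less than supervised fine-tuning (SFT), but more than reinforcement learning. The existing no-forgetting theorem for reasoning graphs uses a hint likelihood that is adjusted to the current student. We analyze the teacher that Bayes' rule gives for a fixed likelihood, allowing outcome or process feedback, any smooth $f$-divergence, any initialization, and stochastic gradients. We obtain three results. (i) On every directed acyclic graph, SD almost surely learns the task from every reachable state. With an answer hint, it eventually erases exactly the old solutions that SFT erases. (ii) The logits, divided by the logarithm of the training time, converge almost surely to the solution of a resistor–diode circuit built on the graph. This holds on trees and on graphs with binary branching, and on all graphs for forward KL and policy gradient. The divergence and the hint strength enter only through the resistances. (iii) The voltages are the exact power-law exponents of forgetting and of the error after an intermediate restart. On an explicit family of graphs, the forgetting exponent is exponentially small in the depth for policy gradient, while for reverse-KL SD it increases with the hint strength toward that of SFT.

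## 1 Introduction

A post-training method should add a skill without destroying those the model already has. In on-policy SD, the model generates a trajectory and is trained at each step toward its own prediction given a hint (Shenfeld et al., 2026a; Hübotter et al., 2026; Zhao et al., 2026). The evidence on retention is mixed. Shenfeld et al. (2026a) find less forgetting than under SFT, whereas Wang et al. (2026) find more than under reinforcement learning.

Uemura and Suzuki (2026) gave a theory in which reasoning is a walk on a directed acyclic graph (DAG) and the teacher is derived from the hint by Bayes' rule. They proved that SD retains old tasks and that SFT overwrites them. Their likelihood has a special feature. When a rollout misses the source of a hinted edge, it receives a factor $Z_{\mathbf W}$ that depends on the student. This factor cancels the influence of the hint on earlier decisions, so most states are never updated.

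With a fixed likelihood there is no such cancellation. A teacher that knows the answer prefers every step from which the student is more likely to succeed. Its preferences move as the student learns, and they change which states the student visits and can learn from. The resulting process is in general not a gradient method. We determine where it goes, what it forgets, and at what rate.

**Summary of contributions.**

- We prove that SD converges at every reachable state of every DAG, with no coverage assumption and no error floor (Theorem 1).
- Our main result identifies the asymptotic direction of the parameters as the solution of an electrical circuit (Theorem 2).
- We show that SD and SFT have the same limiting retention. This also holds for the hint of Uemura and Suzuki once $Z_{\mathbf W}$ is replaced by their constant penalty (Theorem 3). Thus sparsity of the hint alone does not prevent forgetting.
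- We derive exact exponents for forgetting and restart error, and compare SD with policy gradient and SFT (Theorems 4 and 5, Proposition 1).

### 1.1 Related work

**Self-distillation and forgetting.** Conditioning on success, or tilting by reward, is the standard idealization of a self-teacher (Shenfeld et al., 2026a; Li et al., 2026). Adhinarta et al. (2026) relate distillation from this teacher to policy gradient. Shenfeld et al. (2026b) and Wang et al. (2026) explain forgetting through KL distance to the base policy. Balasubramanian and Kasiviswanathan (2026) analyze mixture models, and Liang et al. (2026) analyze one-step classification. Markovian models of reasoning appear in Kim et al. (2025) and Bu et al. (2025).

**Convergence and implicit bias.** Convergence of softmax policy gradient is well studied (Mei et al., 2020). Our first lemma follows the idea of Mei et al. (2024) that every action is tried infinitely often. Winner-take-all behavior among correct answers is known in one-step models (Lochab et al., 2026; d'Aliberti et al., 2026).

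For classification, gradient methods approach stationary directions of a max-margin problem (Soudry et al., 2018; Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). The closest in technique is Schechtman and Schreuder (2025), who treat normalized iterates as a stochastic approximation of a differential inclusion. The link between path-length constraints and electrical networks is due to Duffin (1962). We know of no earlier derivation of the exponents below for multi-step reasoning, even for policy gradient.

## 2 Problem Setup

### 2.1 Continual learning on a reasoning graph

We use the predictor of Uemura and Suzuki (2026), without their assumptions on clusters, compatibility, or pre-training. Let $G$ be a finite DAG with edge set $E$ and successor sets $\mathcal N(u)$. A rollout follows

$$\pi_{\mathbf W}(v\mid u,x)\propto\exp(x^\top \mathbf W e_{u,v}),\qquad v\in\mathcal N(u),$$

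until it reaches a sink. Here $e_{u,v}$ is the one-hot vector of the edge.

The new task has input $x\ne0$ and start $r$. Write $z_{uv}=x^\top\mathbf We_{u,v}$ and $p_{uv}=\pi_{\mathbf W}(v\mid u,x)$, and let $d_u$ be the probability of visiting $u$ from $r$. An old task has its own start, its own set of goal sinks, and an input with

$$\lambda=\langle x_{\rm old},x\rangle/\|x\|^2>0.$$

The initial parameter is arbitrary, so the results apply at any stage of a task sequence.

### 2.2 Hints and fine-tuning

**The Bayesian teacher.** A hint is a path likelihood $\chi(y)=\prod_{(u,v)\in y}\chi_{uv}$ with fixed factors $\chi_{uv}>0$. Taking $\log\chi_{uv}$ to be a step reward gives process feedback. The *answer hint* has $\chi(y)=1$ if $y$ ends in the new task's goal set, which is reachable from $r$, and $\chi(y)=\epsilon\in(0,1)$ otherwise.

Let $h_u$ be the expected likelihood of a student rollout from $u$. The posterior proportional to $\pi_{\mathbf W}(y)\chi(y)$ has transition probabilities

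$$q_{uv}=p_{uv}\chi_{uv}h_v/h_u .$$

Let $h_u^*$ be the largest likelihood of a path from $u$ to a sink. Replacing $\chi_{uv}$ by $\epsilon_{uv}=\chi_{uv}h_v^*/h_u^*\in(0,1]$ leaves $q$ unchanged, and we use this normalization.

An edge is *sound* if $\epsilon_{uv}=1$ and *faulty* otherwise. Every non-sink has a sound edge. A *correct path* goes from $r$ to a sink by sound edges, and a state is *live* if it lies on a correct path. A live non-sink is *critical* if it has a faulty edge, and *free* otherwise. We assume that a critical state exists. For the answer hint, the faulty edges are those after which the goal becomes unreachable, and they have $\epsilon_{uv}=\epsilon$.

Let $\mathrm{err}_u$ be the probability that a rollout from $u$ uses a faulty edge. Define the deficits $f_u=1-h_u$ and $f_{uv}=1-\epsilon_{uv}h_v$. Then

$$f_u=\sum_vp_{uv}f_{uv},\qquad f_{uv}=f_v\ \text{ on sound edges},\qquad f_u\asymp\mathrm{err}_u. \tag{1}$$

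**Fine-tuning settings.** At each state of a student rollout, SD incurs the loss $\sum_vq_{uv}F(p_{uv}/q_{uv})$. The teacher and the rollout are held fixed when differentiating. We take $F\in C^2(0,\infty)$ with $F''>0$, normalized by $F'(1)=0$ and $F''(1)=1$.

Let $\hat d_u$ be the fraction of $B$ fresh rollouts from $r$ that visit $u$. We also allow the population update $\hat d_u=d_u$. One gradient step is

$$\Delta z_{uv}=-\eta_n\hat d_u\,p_{uv}\Big(g_{uv}-\sum_wp_{uw}g_{uw}\Big),\qquad g_{uv}=F'\Big(\frac{1-f_u}{1-f_{uv}}\Big). \tag{2}$$

Here $\eta_n>0$ is the step size multiplied by $\|x\|^2$. The step sizes are deterministic and bounded, and the training time $T=T_n=\sum_{k<n}\eta_k$ tends to infinity.

*Policy gradient* (PG) means (2) with $g_{uv}=f_{uv}$. For the answer hint, this is policy gradient on the success probability with exact advantages.

**Resistances.** Set $\kappa_{uv}=1$ on sound edges. On faulty edges, set $\kappa_{uv}=1$ for PG and $\kappa_{uv}=F'(1/\epsilon_{uv})/(1-\epsilon_{uv})$ for SD.

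| Method | Resistance of a faulty edge with factor $\epsilon$ |
|---|---|
| PG, forward KL | $1$ |
| Jensen–Shannon | $2\log\frac{2}{1+\epsilon}\big/(1-\epsilon)$ |
| Reverse KL | $\log(1/\epsilon)/(1-\epsilon)$ |
| Pearson $\chi^2$ | $1/\epsilon$ |

## 3 Main results

Unless a method is named, each result holds for both SD and PG. Limits are taken as $n\to\infty$ with the problem and the initial parameter fixed. Proofs are in Appendix A.

### 3.1 Single-task learnability

**Theorem 1 (Learning from every state).** *On every DAG and for every hint, almost surely $\mathrm{err}_u\to0$ at every state $u$ reachable from $r$.*

Many policies have vanishing error, and they affect old tasks differently. The next definition describes the ones that training can select.

Let $\Gamma$ be the set of paths from $r$ that consist of sound edges followed by one faulty edge. A *pattern* assigns to each live non-sink $u$ a nonempty set $A_u$ of sound successors.

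**Definition 1 (Circuit).** A circuit with pattern $A$ consists of currents $I_\gamma\ge0$ for $\gamma\in\Gamma$. Its edge currents are $i_{uv}=\sum_{\gamma\ni(u,v)}I_\gamma$, and its edge voltages are

$$M_u=\frac1{|A_u|}\sum_{w\notin A_u}\kappa_{uw}i_{uw},\qquad c_{uv}=\begin{cases}0,&v\in A_u,\\ M_u+\kappa_{uv}i_{uv},&v\notin A_u.\end{cases} \tag{3}$$

Writing $c(\gamma)$ for the sum of the voltages along a path, we require

$$c(\gamma)\ge1\ \text{ for all }\gamma\in\Gamma,\qquad c(\gamma)=1\ \text{ if }I_\gamma>0. \tag{4}$$

At states that are not live, set $M_u=c_{uv}=0$.

Physically, $r$ is held at potential one and every faulty edge ends at ground. Edges in the pattern are wires. The other edges out of $u$ share a resistor $1/|A_u|$, after which each has its own resistor $\kappa_{uv}$. Every edge conducts only forward.

**Assumption 1.** At least one of the following holds.

- **(a)** At each critical state, either all outgoing edges have resistance one, or exactly one edge is sound and the faulty edges have a common resistance.
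- **(b)** Every live state is reached from $r$ by exactly one path.

Condition (a) always holds for PG and forward KL. It also holds for every divergence and hint when out-degrees are at most two. Condition (b) covers autoregressive prefix trees over any vocabulary.

**Theorem 2 (Circuit law).** *Under Assumption 1, almost surely there is a circuit such that, for every edge,*

$$\frac{z_{uv}}{\log T}\to M_u-c_{uv},\qquad p_{uv}=T^{-c_{uv}+o(1)}.$$

*The cumulative deficit is given by its total current:*

$$\frac1{\log T}\sum_{k<n}\eta_kf_r^{(k)}\to\sum_{\gamma\in\Gamma}I_\gamma .$$

*Each pattern admits at most one voltage vector $c$.*

*Sketch of proof.* Rollouts that fail define a flow from $r$ to the faulty edges. An edge with vanishing probability loses logit in proportion to the flow it has carried, and softmax passes this amount to the dominant edges. This gives (3). Failures concentrate on the most probable failing paths, which gives (4). To show that a limit exists, we measure time by cumulative failure and construct a Lyapunov function with finitely many stationary points. On trees, the construction is repeated at each state in its own time scale.

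### 3.2 Continual learning and catastrophic forgetting

**What is forgotten.** Consider the answer hint and an old task whose goal set is disjoint from the new one. Call an old correct path *conflicted* if it meets a live state. Let $\Pi_n$ be the old task's success probability after $n$ updates, and let $\Pi_\infty$ be the initial mass of its non-conflicted correct paths. The proof of Theorem 4 of Uemura and Suzuki (2026) shows that SFT drives $\Pi_n$ to $\Pi_\infty$.

We also consider their hint with $Z_{\mathbf W}$ replaced by the constant $\epsilon$, which we call the *literal transition hint*. Here the states are partitioned into clusters, and the goal set consists of the sinks of one cluster that no edge leaves. For each rollout, an independent uniformly random correct path supplies its set $\mathcal H$ of inter-cluster edges. The likelihood is $\epsilon^{|\mathcal H\setminus y|}$. Live states and faulty edges keep the meaning they have for the answer hint.

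**Theorem 3 (SD overwrites what SFT overwrites).** *On every DAG, with the answer hint and disjoint goal sets, $\Pi_n\to\Pi_\infty$ almost surely. The same holds for SD with the literal transition hint.*

The no-forgetting theorem of Uemura and Suzuki therefore depends on the factor $Z_{\mathbf W}$. Without it, any advantage over SFT must lie in the rate.

**How fast it is forgotten.** For a live state $u$, let $\phi(u)$ be the least voltage of a sound path from $r$ to $u$.

**Theorem 4 (Exact exponents).** *Under Assumption 1, the following hold almost surely for the circuit of Theorem 2.*

1. *We have $\mathrm{err}_r=T^{-1+o(1)}$. Every live state has $\phi(u)<1$ and $d_u=T^{-\phi(u)+o(1)}$.*
2. *At a critical state $u$, every faulty edge has voltage $1-\phi(u)$, and $\mathrm{err}_u=T^{-(1-\phi(u))+o(1)}$.*
3. *Under $x_{\rm old}$, any path $\gamma$ is followed from its first state with probability $T^{-\lambda c(\gamma)+o(1)}$.*

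*In particular, for the answer hint and disjoint goal sets with at least one conflicted path,*

$$\Pi_n=\Pi_\infty+T^{-\lambda\Delta+o(1)},\qquad \Delta=\min_{\gamma\ \rm conflicted}c(\gamma)>0 .$$

Item 3 needs no relation between the two goals. It shows that an old task can also lose a step that is correct for the new task, because sound edges can carry voltage.

**Comparison of methods.** With the answer hint, all faulty edges have the same resistance $\kappa$. Let $N$ be the number of critical states, and let $H$ be the largest number of free states on a correct path.

**Theorem 5 (From PG to SFT).** *Consider the answer hint. In items 1 and 2, suppose that each critical state has exactly one sound edge.*

1. *Among circuits with the same pattern, the voltage of each faulty edge is nondecreasing in $\kappa$.*
2. *In every circuit, sound edges have voltage at most $2N/\kappa$, and faulty edges out of live states have voltage in $[1-2HN/\kappa,\,1]$.*
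3. *On any DAG, run population SFT with $\eta_n\le1$ on a distribution whose support is the set of all correct paths. At live states, $p_{uv}\asymp1$ on sound edges and $p_{uv}\asymp1/T$ on faulty edges.*

Thus SFT has the exponents of the limit $\kappa\to\infty$, and it loses every conflicted path at rate $T^{-\lambda}$. If the two tasks share their start, then (4) gives $\Delta\ge1$, so SD has no advantage in the exponent. Under Assumption 1(b), a conflicted path that first meets the live set at $u$ has voltage $1-\phi(u)$. The advantage of on-policy training is then exactly the exponent at which it stops visiting $u$.

### 3.3 An implication for pre-training and restarts

By Theorem 2, pre-training affects the exponents only by selecting one of finitely many patterns. On the following graph it has no effect on them.

The *ladder of depth $K$* has states $r=b_0,b_1,\dots,b_K$ and $u_0,\dots,u_{K-1}$, a goal sink $\star$, and other sinks $o_0,\dots,o_K$. Its edges are

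$$b_k\to o_k\ \ (k\le K),\qquad b_K\to\star,\qquad b_k\to u_k,\quad u_k\to\star,\quad u_k\to b_{k+1}\ \ (k<K).$$

It models a derivation that may stop after each step or continue. The old task starts at $b_K$ and has goal $o_K$.

**Proposition 1 (Exponential separation).** *On the ladder with the answer hint, for every initial parameter, almost surely*

$$\mathrm{err}_r=T^{-1+o(1)},\qquad \mathrm{err}_{b_K}=T^{-\psi+o(1)},\qquad \Pi_n=T^{-\lambda\psi+o(1)},$$

*where*

$$\psi=\frac{\cosh(\theta/2)}{\cosh((K+\frac12)\theta)},\qquad \sinh\frac\theta2=\frac1{2\sqrt\kappa}.$$

*For PG and forward KL, $\psi=1/\mathrm{Fib}_{2K+1}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.*

At new-task error $\delta$, the old task keeps success probability $\delta^{\lambda\psi+o(1)}$. For $K=5$, the exponent $\psi$ is $1/89$ for PG, about $0.44$ for reverse KL with $\epsilon=10^{-6}$, and $1$ for SFT. This agrees with the ordering in the experiments cited in Section 1.

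The same $\psi$ governs restarts. PG needs time $\delta^{-\mathrm{Fib}_{2K+1}+o(1)}$ to reach error $\delta$ from $b_K$, however diverse the pre-trained policy is. For reverse KL, $\psi$ stays bounded away from zero as $K$ grows exactly when $\log(1/\epsilon)=\Omega(K^2)$.

## 4 Conclusion

With a fixed Bayesian likelihood, SD learns at every reachable state and overwrites old solutions that conflict with the new answer. Under Assumption 1, both happen at rates given by one circuit, in which every failing path has voltage at least one. The divergence and the hint strength determine where that voltage falls.

**Future work.** The results are asymptotic and concern an ideal teacher in a linear softmax model. We have not determined which pattern is selected on a general graph. We have also not proved that the limit in Theorem 2 exists when Assumption 1 fails. Finite-time bounds and features shared across edges remain open.

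## References

- Adhinarta, J. K., et al. (2026). Does self-distillation improve reasoning? arXiv:2610.18613.
- Balasubramanian, K., and Kasiviswanathan, S. P. (2026). A quantitative characterization of forgetting in post-training. arXiv:2603.12163.
- Bolte, J., and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*.
- Bu, D., et al. (2025). Distributional biases in post-training: A Markovian analysis of reasoning trajectories. arXiv:2511.07368.
- Cai, Y., et al. (2025). Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*.
- d'Aliberti, L. G., et al. (2026). Measuring and mitigating solution mode collapse in RLVR. arXiv:2610.11064.
- Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*. arXiv:1804.07795.
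- Duffin, R. J. (1962). The extremal length of a network. *Journal of Mathematical Analysis and Applications*.
- Hübotter, J., et al. (2026). Reinforcement learning via self-distillation. arXiv:2601.20802.
- Ji, Z., and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kim, J., Wu, D., Lee, J. D., and Suzuki, T. (2025). Metastable dynamics of chain-of-thought reasoning. *ICML*.
- Li, Y., Hong, S., and Lan, T. (2026). Localizing credit at the divergence. arXiv:2606.15576.
- Liang, H., Jin, Y., Balasubramanian, K., and Lai, L. (2026). Learning style, forgetting semantics. arXiv:2610.02437.
- Lochab, A., Li, B., and Zhang, R. (2026). Uniform-correct policy optimization. arXiv:2605.00365.
- Lyu, K., and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
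- Mei, J., et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*.
- Schechtman, S., and Schreuder, N. (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- Shenfeld, I., Damani, M., Hübotter, J., and Agrawal, P. (2026a). Self-distillation enables continual learning. arXiv:2601.19897.
- Shenfeld, I., Pari, J., and Agrawal, P. (2026b). RL's Razor: Why online reinforcement learning forgets less. *ICLR*.
- Soudry, D., et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Uemura, S., and Suzuki, T. (2026). Learning without overwriting: A theory of self-distillation and supervised fine-tuning in continual reasoning. arXiv:2610.05200.
- Wang, M., et al. (2026). Denser ≠ better: Limits of on-policy self-distillation for continual post-training. arXiv:2607.01763.
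- Zhao, S., et al. (2026). Self-distilled reasoner. arXiv:2601.18734.

## Appendix A: Proofs

We omit the iteration index where possible. The symbols $\beta$ and $C$ denote positive constants independent of $n$. We write $z_u,p_u\in\mathbb R^{\mathcal N(u)}$ for the vectors at $u$, and $e_v$ for a coordinate vector.

The ratios $p_{uv}/q_{uv}$ lie in a fixed compact subset of $(0,\infty)$, so $g$ is bounded. Hence

$$\sum_v\Delta z_{uv}=0,\qquad |\Delta z_{uv}|\le C\eta_n\hat d_up_{uv}. \tag{5}$$

We use two standard almost-sure facts. First, a series of uniformly bounded nonnegative adapted variables diverges if and only if the series of their conditional means does (the conditional Borel–Cantelli lemma). Second, a square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere.

### A.1 Learning from every state

**Sketch of proof of Theorem 1.** We show that every edge is explored without bound. We then push the faulty logits below the sound ones, working backward from the sinks.

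**Lemma 1 (Exploration).** *For any adapted updates satisfying (5), almost surely*

$$\sum_n\eta_nd_up_{uv}=\sum_n\eta_n\hat d_up_{uv}=\infty$$

*for every edge $(u,v)$ reachable from $r$.*

*Proof.* By conditional Borel–Cantelli, the two series diverge together, as do $\sum\eta_nd_u$ and $\sum\eta_n\hat d_u$. We use induction in topological order. Since $d_r=1$ and $d_v\ge d_up_{uv}$, we may assume $\sum\eta_n\hat d_u=\infty$.

Suppose that $\sum\eta_n\hat d_up_{uv}<\infty$. By (5), $z_{uv}$ converges, so $b=\inf_nz_{uv}$ is finite. Let $w$ be another successor. At steps where $z_{uw}\le b$ we have $p_{uw}\le p_{uv}$, so the increments of $z_{uw}$ at those steps are absolutely summable. Its other increments are bounded. Therefore $z_{uw}$ is bounded below.

The sum of the logits at $u$ is constant, so all of them are bounded. Then $\inf_np_{uv}>0$, a contradiction. ∎

**Main proof of Theorem 1.** We use induction in reverse topological order. Let $u$ be reachable, with $f_v\to0$ for all its successors. By (1), it suffices to show that the total probability $P$ of its sound edges tends to one. We may assume that $u$ has a faulty edge, and we drop the index $u$ from $z,p,g$.

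Since $f_{uv}\to1-\epsilon_{uv}$, for all large $n$ we have $g_w-g_v\ge\beta$ whenever $w$ is faulty and $v$ is sound. For any set $S$ of successors, (2) gives

$$\sum_{v\in S}\Delta z_v=\eta_n\hat d_u\sum_{v\in S,\ w\notin S}p_vp_w(g_w-g_v). \tag{6}$$

Thus the mean $\bar z$ of the sound logits satisfies $\Delta\bar z\ge\beta\eta_n\hat d_uP(1-P)\ge0$.

For a constant $L$, define

$$Q_n=\sum_{w\text{ faulty}}(z_w-\bar z+L)_+ .$$

Let $S$ index the positive terms of $Q_{n+1}$. Since increments are bounded, each faulty $w\notin S$ has $p_w\le e^{C-L}P$ at time $n$. The right side of (6) is therefore at most

$$\eta_n\hat d_u\,p(S)\,P\,(-\beta+C|E|e^{C-L}),$$

which is nonpositive for large $L$. Hence $Q_{n+1}\le(Q_n-\Delta\bar z)_+$.

In particular $Q_n$ is bounded, so $\inf_nP>0$. Lemma 1 now gives $\bar z\to\infty$, and so $Q_n=0$ eventually. This means $1-P\le|E|e^{-L}$ eventually. Since $L$ can be arbitrarily large, $P\to1$. ∎

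### A.2 The circuit law

**Sketch of proof of Theorem 2.**

- Express the logits through the cumulative flow of failures (Lemma 2).
- Prove convergence of a class of weighted averages, and apply it to the logits (Lemmas 3 and 4).
- Establish the basic properties of circuits (Lemmas 5 and 6), and identify the limit.

For $\gamma\in\Gamma$, let $p(\gamma)$ be its probability and $f_\gamma$ the deficit of its last edge. The numbers $f_\gamma$ are bounded away from zero. Unfolding (1) gives $f_r=\sum_\gamma p(\gamma)f_\gamma$. Define

$$\mu_n(\gamma)=\frac{p(\gamma)f_\gamma}{f_r},\qquad \mu_n(uv)=\sum_{\gamma\ni(u,v)}\mu_n(\gamma),\qquad S_u=\sum_{k<n}\eta_kd_uf_u,\qquad s_n=S_r .$$

**Lemma 2 (Logits from flows).** *Almost surely $s_n\to\infty$, and every state satisfies*

$$z_u=\sum_{k<n}\eta_kd_u\sum_v\kappa_{uv}p_{uv}f_{uv}(p_u-e_v)+o(S_u)+O(1), \tag{7}$$

$$z_u=\sum_{k<n}\Delta s_k\sum_v\kappa_{uv}\mu_k(uv)(p_u-e_v)+o(s_n). \tag{8}$$

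*Proof.* Unreachable states are never updated, so let $u$ be reachable. Write (2) as $\Delta z_u=\eta_n\hat d_uU_u$, where $U_u=\sum_vp_{uv}g_{uv}(p_u-e_v)$. For SD, Theorem 1 gives

$$g_{uv}=\kappa_{uv}f_{uv}-f_u+o(f_{uv}+f_u).$$

On sound edges this is the expansion of $F'$ at $1$. On faulty edges it follows from $g_{uv}\to F'(1/\epsilon_{uv})$ and $f_{uv}\to1-\epsilon_{uv}$. Since $\sum_vp_{uv}(p_u-e_v)=0$,

$$U_u=\sum_v\kappa_{uv}p_{uv}f_{uv}(p_u-e_v)+o(f_u).$$

For PG this holds without the error term. In both cases $\|U_u\|\le Cf_u$ at all times. The martingale $\sum\eta_k(\hat d_u-d_u)U_u$ thus has predictable variation at most $CS_u$, which proves (7).

Let $d_u^0$ be the probability of reaching $u$ by sound edges only. Then $f_r\mu(uv)=d_u^0p_{uv}f_{uv}$, and hence $d_u^0f_u\le f_r$. Also $0\le d_u-d_u^0\le\mathrm{err}_r\le Cf_r$. It follows that $S_u=O(s_n)$.

A reachable faulty edge has $d_up_{uv}\le\mathrm{err}_r$, so Lemma 1 gives $s_n\to\infty$. Since $f_u\to0$, replacing $d_u$ by $d_u^0$ in (7) costs $o(s_n)$. This proves (8). ∎

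We use the noiseless case of Theorem 3.2 of Davis et al. (2020). Let $y_{n+1}=y_n+\alpha_nv_n$, with $y_n$ and $v_n$ bounded, $\alpha_n\ge0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Let $\mathcal G$ be a set-valued map, and let $\mathcal E$ be continuous and bounded below. Assume:

- Whenever $y_{n_j}\to y$, the distance from the Cesàro means of $v_{n_j}$ to $\mathcal G(y)$ tends to zero.
- The complement of $\mathcal E(\mathcal G^{-1}(0))$ is dense in $\mathbb R$.
- Each absolutely continuous solution of $\dot Y\in\mathcal G(Y)$ with $0\notin\mathcal G(Y(0))$ satisfies $\mathcal E(Y(t))<\sup_{[0,t]}\mathcal E(Y)\le\mathcal E(Y(0))$ for some $t>0$.

Then every limit point of $(y_n)$ lies in $\mathcal G^{-1}(0)$.

**Lemma 3 (Convergence of averages).** *Let finitely many closed sets $\mathcal K_j$ cover a Euclidean space. Let $\ell_j$ be vectors with $\langle\ell_j,y\rangle=\langle\ell_{j'},y\rangle$ on $\mathcal K_j\cap\mathcal K_{j'}$. Let $t_n>0$ be bounded, with $\tau_n=\sum_{k<n}t_k\to\infty$. For probability vectors $\nu_k$, put*

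$$y_n=\frac1{\tau_n}\sum_{k<n}t_k\sum_j\nu_k(j)\ell_j .$$

*Suppose that $\nu_n(j)\to0$ along every subsequence on which $y_n$ converges to a point outside $\mathcal K_j$. Then $y_n$ converges.*

*Proof.* Define $m(y)=\langle\ell_j,y\rangle$ on $\mathcal K_j$. This is a continuous selection of finitely many linear functions, so it is Lipschitz. Set

$$\mathcal G(y)=\operatorname{conv}\{\ell_j:y\in\mathcal K_j\}-y,\qquad \mathcal E(y)=\tfrac12\|y\|^2-m(y).$$

The recursion above holds with $v_n=\sum_j\nu_n(j)\ell_j-y_n$ and $\alpha_n=t_n/\tau_{n+1}$. We have $\sum\alpha_n=\infty$ because $1-\alpha_n=\tau_n/\tau_{n+1}$. We have $\sum\alpha_n^2<\infty$ because $\alpha_n^2\le C(1/\tau_n-1/\tau_{n+1})$. The hypothesis on $\nu_n$ and the convexity of $\mathcal G(y)$ give the first condition.

If $0\in\mathcal G(y)$, every $\ell$ in the convex hull above satisfies $\langle\ell,y\rangle=m(y)=\|y\|^2$. Thus $y$ is the least-norm point of that hull. There are finitely many hulls, so $\mathcal G^{-1}(0)$ is finite. This gives the second condition.

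For the third we use the chain-rule argument for conservative fields (Bolte and Pauwels, 2021). The function $m(Y(t))-\langle\ell_j,Y(t)\rangle$ is absolutely continuous, so its derivative vanishes almost everywhere on its zero set. Hence, for almost every $t$, $\frac d{dt}m(Y)=\langle\ell_j,\dot Y\rangle$ for all $j$ with $Y(t)\in\mathcal K_j$. Since $\dot Y+Y$ is a convex combination of these $\ell_j$,

$$\tfrac d{dt}\mathcal E(Y)=-\|\dot Y\|^2 .$$

A solution with $0\notin\mathcal G(Y(0))$ is not constant, so the third condition holds.

The bounded sequence $y_n$ therefore has finitely many limit points. Its increments tend to zero, so it converges. ∎

For a vector $y$ indexed by edges, write $c^y_{uv}=\max_wy_{uw}-y_{uv}$. If $z/s_n\to y$ along a subsequence, then along it

$$p_{uv}=\exp\big(-s_n(c^y_{uv}+o(1))\big). \tag{9}$$

In that case $\mu_n(\gamma)\to0$ unless $\gamma$ minimizes $c^y$ over $\Gamma$.

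**Lemma 4 (Convergence in direction).** *Under Assumption 1, $z/s_n$ converges almost surely.*

*Proof.* At states that are not live, (8) gives $z_u=o(s_n)$. It remains to treat the live non-sinks.

*Case (a).* Let $\kappa_u$ be the common resistance of the faulty edges at $u$, with $\kappa_u=1$ at free states. If $\kappa_{uv}\ne\kappa_u$, then $v$ is the only sound successor, and $p_u-e_v\to0$. We may therefore replace each $\kappa_{uv}$ by $\kappa_u$ in (8).

Give $\prod_u\mathbb R^{\mathcal N(u)}$ the inner product $\sum_u\kappa_u^{-1}\langle y_u,y'_u\rangle$. Take as indices the pairs $(\gamma,\sigma)$, where $\gamma\in\Gamma$ and $\sigma$ chooses a successor at each live non-sink.

The vector $\ell_{\gamma,\sigma}$ has block $\kappa_u(e_{\sigma(u)}-e_v)$ for each $(u,v)\in\gamma$, and zero blocks elsewhere. The set $\mathcal K_{\gamma,\sigma}$ consists of those $y$ for which every $\sigma(u)$ maximizes $y_u$ and $\gamma$ minimizes $c^y$. These closed sets cover the space, and on each of them $\langle\ell_{\gamma,\sigma},y\rangle=\min_\Gamma c^y$.

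Take $t_n=\Delta s_n$ and $\nu_n(\gamma,\sigma)=\mu_n(\gamma)\prod_up_{u\sigma(u)}$. By (8), $y_n=z/s_n+o(1)$. Equation (9) verifies the hypothesis of Lemma 3, which gives convergence.

*Case (b).* Whether $f_u>0$ does not depend on $n$, and states with $f_u=0$ are never updated. For each live $u$ with $f_u>0$, we prove by induction from the leaves that:

- $z_{u'}/S_u$ converges for $u'=u$ and for all live descendants $u'$ of $u$;
- $-\log f_u/S_u$ converges to some $R_u\in(0,\infty)$.

There is a faulty edge $(u',w)$ with $u'$ equal to $u$ or a live descendant of it. Uniqueness of paths gives $d_uf_u\ge\beta d_{u'}p_{u'w}$, so $S_u\to\infty$ by Lemma 1.

Let $\mathcal N^+=\{v:f_{uv}>0\}$, and put

$$j_v=\eta_nd_up_{uv}f_{uv},\qquad J_v=\sum_{k<n}j_v,\qquad t_n=\sum_v\kappa_{uv}j_v .$$

Then $\tau_n\asymp S_u$. For sound $v\in\mathcal N^+$, uniqueness of paths gives $J_v=S_v$. Set $R_v=0$ for faulty $v$. The induction hypothesis yields

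$$-\log f_{uv}=R_vJ_v+o(\tau_n),\qquad v\in\mathcal N^+. \tag{10}$$

We apply Lemma 3 to pairs $(y,\xi)\in\mathbb R^{\mathcal N(u)}\times\mathbb R^{\mathcal N^+}$, with indices $(v,a)\in\mathcal N^+\times\mathcal N(u)$. Define

$$\ell_{v,a}=(e_a-e_v,\ \sqrt{R_v}\,e_v),\qquad \nu_n(v,a)=p_{ua}\kappa_{uv}j_v/t_n .$$

Let $\mathcal K_{v,a}$ be the set on which $a$ maximizes $y_a$ and $v$ minimizes $\sqrt{R_v}\xi_v-y_v$ over $\mathcal N^+$. On this set the inner product with $\ell_{v,a}$ equals

$$m(y,\xi)=\max_ay_a+\min_{v\in\mathcal N^+}(\sqrt{R_v}\xi_v-y_v).$$

By (7), the averages are $y=z_u/\tau_n+o(1)$ and $\xi_v=\sqrt{R_v}J_v/\tau_n$. Here we used that $\kappa_{uv}=1$ whenever $R_v>0$. By (10),

$$j_v\ \propto\ e^{z_{uv}}f_{uv}=\exp\big(-\tau_n(\sqrt{R_v}\xi_v-y_v+o(1))\big).$$

This verifies the hypothesis of Lemma 3. Hence the averages converge to some $(y,\xi)$, and $-\log f_u/\tau_n\to m(y,\xi)$.

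Each limit $\iota_v=\lim J_v/\tau_n$ exists. For sound $v\in\mathcal N^+$ this follows from $R_v>0$. For faulty $v$, equation (7) and $p_{uv}\to0$ give $z_{uv}=-\kappa_{uv}J_v+o(\tau_n)$. Thus $S_u/\tau_n\to\sum_v\iota_v>0$.

Choose $v$ with $\iota_v>0$. It attains the minimum in $m(y,\xi)$, since otherwise $j_v/t_n\to0$. Therefore

$$m(y,\xi)=\max_ay_a-y_v+R_v\iota_v .$$

If $v$ is sound, this is positive because $R_v\iota_v>0$. If $v$ is faulty, it is positive because $y_v=-\kappa_{uv}\iota_v<0$ and the coordinates of $y$ sum to zero. So $R_u$ exists and is positive.

Finally, $S_v/S_u$ converges for each sound $v\in\mathcal N^+$. This carries the convergence at descendants over to the scale $S_u$. Taking $u=r$ finishes the proof. ∎

**Lemma 5 (Every fault carries current).** *In any circuit, $\phi(u)<1$ at every live state. A sound edge with positive current satisfies $\phi(v)=\phi(u)+c_{uv}$. Every faulty edge out of a live state $u$ has positive current and voltage $1-\phi(u)$.*

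*Proof.* An edge with positive current lies on some $\gamma$ with $I_\gamma>0$. By (4), $\gamma$ has least voltage in $\Gamma$, so each of its sound prefixes has least voltage among the sound paths to its endpoint. Its last edge has positive voltage by (3). Thus $\phi(v)=\phi(u)+c_{uv}<1$ if the edge is sound, and $\phi(u)+c_{uv}=1$ if it is faulty.

Now suppose that $\phi(u)<1$. We claim that $\phi(u)+M_u<1$. This is clear if $M_u=0$. Otherwise some $w\notin A_u$ carries current, and $\phi(u)+M_u<\phi(u)+c_{uw}\le1$.

An edge $(u,v)$ with no current has $c_{uv}\le M_u$, so $\phi(u)+c_{uv}<1$. By (4) it cannot be faulty, and if it is sound then $\phi(v)<1$. Induction from $\phi(r)=0$ proves the lemma. ∎

Write $V(u)=1-\phi(u)$ for the potential of a live state, and $k_u$ for its number of faulty edges.

**Lemma 6 (Uniqueness).** *Under Assumption 1, circuits with the same pattern have the same voltages.*

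*Proof.* In case (a), take two such circuits, with total currents $|I|$ and $|I'|$. By (4), $\sum_ec_ei_e=|I|$ and $\sum_ec_ei'_e\ge|I'|$, and likewise with the roles exchanged. With $\delta=i-i'$, this gives

$$0\ge\sum_e(c_e-c'_e)\delta_e=\sum_u\kappa_u\Big[\sum_{v\notin A_u}\delta_{uv}^2+\frac1{|A_u|}\Big(\sum_{v\notin A_u}\delta_{uv}\Big)^2\Big].$$

So the currents agree off the pattern, and $c=c'$.

In case (b), we show from the leaves that the current through $u$ is $D_uV(u)$, where $D_u$ depends only on the pattern and the resistances. At sinks, $D_u=0$.

A faulty edge carries $(V(u)-M_u)/\kappa_{uv}$ by Lemma 5. A sound edge with $v\notin A_u$ satisfies $i_{uv}=D_v(V(u)-M_u-i_{uv})$. Let $\Sigma_u$ be the sum of $D_v/(1+D_v)$ over these sound edges. Substitution into (3) gives

$$V(u)-M_u=\frac{|A_u|\,V(u)}{|A_u|+k_u+\Sigma_u},\qquad D_u=\sum_{v\in A_u}D_v+\frac{|A_u|\big(\Sigma_u+\sum_{v\text{ faulty}}\kappa_{uv}^{-1}\big)}{|A_u|+k_u+\Sigma_u}.$$

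Starting from $V(r)=1$, these formulas determine every voltage. ∎

**Main proof of Theorem 2.** Let $a=\lim z/s_n$, which exists by Lemma 4. At each live non-sink, let $A_u$ be the set of sound successors that maximize $a_u$. It is nonempty because the sound edges have total probability tending to one. If $v\notin A_u$, then $p_{uv}\to0$, by Theorem 1 or by (9).

Let $\bar\mu$ be a subsequential limit of $s_n^{-1}\sum_{k<n}\Delta s_k\,\mu_k$. Equation (8) gives

$$a_{uv}=-\kappa_{uv}\bar\mu(uv),\qquad v\notin A_u .$$

The coordinates of $a_u$ sum to zero, so their common value on $A_u$ is $|A_u|^{-1}\sum_{w\notin A_u}\kappa_{uw}\bar\mu(uw)$. Thus $c^a$ satisfies (3) with currents $\bar\mu$.

Let $R=\min_\Gamma c^a$. By (9), $\bar\mu$ is supported on minimizers. The last edge of a path in its support has positive voltage, so $R>0$. Hence $I=\bar\mu/R$ and $c=c^a/R$ form a circuit.

It remains to change the time scale. By (9),

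$$\Delta s_n=\eta_nf_r=\eta_ne^{-(R+o(1))s_n}\to0 .$$

Therefore $(e^{R's_{n+1}}-e^{R's_n})/\eta_n$ tends to infinity for $R'>R$, and to zero for $0<R'<R$. Summing over $n$ gives $s_n/\log T\to1/R=\sum_\gamma I_\gamma$. The stated limits follow, and Lemma 6 gives uniqueness. ∎

### A.3 Forgetting and restarts

Every update of a column of $\mathbf W$ is a multiple of $x$. As observed by Uemura and Suzuki (2026), the old logits therefore equal $\lambda z_{uv}$ plus constants. Comparing each logit with the largest at its state gives

$$\pi_{\mathbf W}(v\mid u,x_{\rm old})\asymp p_{uv}^{\lambda}. \tag{11}$$

**Main proof of Theorem 3.** For either hint, a state that is not live is never updated: either it is never visited, or the teacher equals the student there. Non-conflicted paths thus keep their probabilities.

A conflicted path ends outside the new goal set, so it uses a faulty edge $(u,w)$ with $u$ live. By (11), it suffices to show that $p_{uw}\to0$. For the answer hint this is Theorem 1.

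For the literal transition hint, use the factors $\chi_{uv}=1/\epsilon$ on $\mathcal H$ and $\chi_{uv}=1$ elsewhere, without normalizing. The updates still satisfy (5). We have $\chi_{uv}h_v\ge1$, with equality for $v=w$, because hinted edges lie on correct paths. Since $F''$ is bounded below on the relevant compact interval,

$$g_{uw}-\sum_vp_{uv}g_{uv}\ge\beta\sum_vp_{uv}(\chi_{uv}h_v-1)=\beta(h_u-1)\ge0 .$$

So faulty logits never increase, and the mean of the sound logits at each live state never decreases. The success probability from every live state is therefore bounded below by a positive constant.

The state $u$ lies outside the goal cluster, so every successful continuation from $u$ uses an inter-cluster edge of a correct path. Each such edge belongs to $\mathcal H$ with a fixed positive probability. Hence $\mathbb E_{\mathcal H}h_u-1\ge\beta$, and the conditional mean of $-\Delta z_{uw}\ge0$ is at least $\beta\eta_nd_up_{uw}$.

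Lemma 1 and conditional Borel–Cantelli give $z_{uw}\to-\infty$. The largest logit at $u$ is bounded below by (5), so $p_{uw}\to0$. ∎

**Main proof of Theorem 4.** By Theorem 2, a finite sum of path probabilities has exponent equal to the least voltage among the paths. By (4) and Lemma 5, the least voltage in $\Gamma$ is one, so $\mathrm{err}_r=T^{-1+o(1)}$. Likewise $d_u^0=T^{-\phi(u)+o(1)}$. Since $\phi(u)<1$ and $0\le d_u-d_u^0\le\mathrm{err}_r$, item 1 follows.

By (4), every path from a live state $u$ that ends at its first faulty edge has voltage at least $1-\phi(u)$. At a critical state, Lemma 5 shows that each faulty edge attains this value. This proves item 2.

Item 3 follows from (11). For the last assertion, non-conflicted paths keep their mass, and each conflicted path contains an edge of positive voltage by Lemma 5. ∎

### A.4 Comparison of methods

**Main proof of Theorem 5.** Under the hypothesis of items 1 and 2, Lemma 5 and (3) show that the faulty edges at a critical state $u$ carry equal currents. Their total, which we call the leak at $u$, is

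$$\frac{k_u}{k_u+1}\cdot\frac{V(u)}\kappa . \tag{12}$$

*Item 1.* At each free state $u$, insert a node $u^\circ$ with an arc $u\to u^\circ$, and let the edges outside the pattern start from $u^\circ$. Put $V(u^\circ)=V(u)-M_u$. By (3), Lemma 5 and the definition of $\phi$:

- the arc $u\to u^\circ$ carries $|A_u|(V(u)-V(u^\circ))$;
- an arc $u^\circ\to v$ carries $(V(u^\circ)-V(v))_+$;
- a pattern edge $(u,v)$ has $V(v)\ge V(u)$, with equality if it carries current.

Compare circuits with resistances $\kappa\le\kappa'$ and potentials $V,V'$. Let $X$ be the set of nodes where $V>V'$. Then $r\notin X$.

On arcs of the first two kinds, the current is a nondecreasing function of the potential drop. So the first circuit carries at least as much as the second on arcs leaving $X$, and at most as much on arcs entering $X$.

The same holds for pattern edges. If $(u,v)$ enters $X$, then $V(v)>V'(v)\ge V'(u)\ge V(u)$, so $i_{uv}=0$. If it leaves $X$, then $V'(v)\ge V(v)\ge V(u)>V'(u)$, so $i'_{uv}=0$.

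By conservation of current, the total leak from $X$ is no larger in the first circuit than in the second. By (12), it would be strictly larger if $X$ contained a critical state. Thus $V\le V'$ at all critical states, and Lemma 5 gives the claim.

*Item 2.* By (12), the total current is at most $N/\kappa$. By (3), an edge out of a free state has voltage at most $2N/\kappa$. The sound edge at a critical state has voltage zero. Hence $0\le\phi\le2HN/\kappa$, and Lemma 5 gives the claim.

*Item 3.* At a live non-sink $u$, the SFT update is $\Delta z_u=\eta_n\omega_u(\rho_u-p_u)$. Here $\omega_u\in(0,1]$ is the probability that a demonstration visits $u$, and the successor distribution $\rho_u$ is positive exactly on the sound edges.

This is gradient descent on the convex $1$-smooth function $\omega_u\mathrm{KL}(\rho_u\|p_u)$, whose infimum is zero. Since $\eta_n\le1$ and $T\to\infty$, we have $p_u\to\rho_u$. This proves the claim for sound edges and bounds the differences between their logits.

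Differences between faulty logits never grow, because $p_{uw}-p_{uw'}$ has the same sign as $z_{uw}-z_{uw'}$ and no larger magnitude. Let $X_n$ be the total decrease of the faulty logits, and let $m_u$ be the number of sound edges. The faulty logits are $-X_n/k_u+O(1)$, and the sound logits are $X_n/m_u+O(1)$.

With $b=1/k_u+1/m_u$, it follows that $p_{uw}\asymp e^{-bX_n}$ and $\Delta X_n\asymp\eta_ne^{-bX_n}$. Hence $e^{bX_n}\asymp T$. ∎

### A.5 The ladder

**Main proof of Proposition 1.** Assumption 1(a) holds. We first determine the pattern.

At $u_k$, the edge to $\star$ has deficit zero, so its probability never falls below its initial value. By (8),

$$z_{u_k\star}\ge\beta\sum_{l<n}\Delta s_l\,\mu_l(u_kb_{k+1})+o(s_n).$$

The edge $(u_k,b_{k+1})$ carries positive current, because $(b_{k+1},o_{k+1})$ does by Lemma 5. Thus $\lim z_{u_k\star}/s_n>0$. The two limiting logits at $u_k$ sum to zero, so $A_{u_k}=\{\star\}$.

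Write $V_k=V(b_k)$. By (3) and Lemma 5, the edge $(u_k,b_{k+1})$ carries $(V_k-V_{k+1})/2$, and $(b_k,o_k)$ carries $V_k/(2\kappa)$. With $V_0=1$ and the convention $V_{K+1}=V_K$, conservation of current gives

$$V_{k-1}-2V_k+V_{k+1}=V_k/\kappa,\qquad 1\le k\le K .$$

Since $2\cosh\theta-2=1/\kappa$, the solution is

$$V_k=\frac{\cosh((K-k+\frac12)\theta)}{\cosh((K+\frac12)\theta)} .$$

For $\kappa=1$, the ratios $V_{K-j}/V_K$ are $1,2,5,13,\dots$, that is, $\mathrm{Fib}_{2j+1}$. Theorem 4 with $\psi=V_K$ gives the three rates. ∎
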